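# A sharp criterion for the recovery of random sparse representations in incoherent redundant bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $(n,m)$ matrix with unit columns and coherence $M$. Fuchs proved that an $\ell_1$-penalized quadratic program recovers the support and signs of every representation with $k<\frac12(1+1/M)$ terms. We study larger $k$, for a random support and random signs, as $m\to\infty$. Put $H=A^TA-I$ and $T=H(I+\frac kmH)^{-1}$. Assume that $k=o(m)$, that $M\log m\to0$, and that the diagonal of $T$ is $O(1/\log m)$. We show that the largest correlation in Fuchs' separability condition is asymptotically equal to an explicit number, computed from the column norms of $T$. Recovery succeeds or fails according as this number stays below or above one. The spectral norm of $A$ is unrestricted, and Gaussian noise is allowed.

Without noise, and assuming only $M\to0$ and $k=o(m)$, Fuchs' bound rises to $(1-\varepsilon)/M$ for most supports and all signs, and to $(1-\varepsilon)/(2M^2\log m)$ for most supports and most signs. Both constants are optimal for the quadratic program. We also give dictionaries in which recovery succeeds, then fails, then succeeds again as $k$ grows.

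*Index terms*: Coherence, Lasso, phase transition, quadratic program, random subdictionaries, sparse representations.

## 1 Introduction

Take $m>n$ unit vectors $a_j\in\mathbb R^n$ as the columns of a matrix $A$, and let $M=\max_{i\ne j}|a_i^Ta_j|$. We observe $b=Ax_o+e$, where $x_o$ has $k$ non-zero components and $e$ is noise. Two standard ways of estimating $x_o$ are

$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0,\tag{QP}$$

and, when $e=0$,

$$\min_x\ \|x\|_1\quad\text{subject to}\quad Ax=b.\tag{LP}$$

As in [1], we say that (QP) *recovers* $x_o$ if it has a unique minimum point, with the same support and signs as $x_o$.

Let $S$ be the support of $x_o$, $s$ its signs, and $A_S$ the corresponding columns. Fuchs [1] showed that

$$k<\tfrac12(1+1/M)\tag{1}$$

implies the separability condition

$$\max_{j\notin S}|a_j^TA_S(A_S^TA_S)^{-1}s|<1.\tag{2}$$

When $e=0$, condition (2) implies that (QP) recovers $x_o$ for small $h$ and that $x_o$ is the unique solution of (LP). For (LP), the sufficiency of (1) was also proved in [2, 3]. The bound (1) cannot be raised if every representation in every dictionary is to be recovered [4], so a longer range requires discarding some representations.

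Tropp [5] and Candès and Plan [6] did this by drawing $S$ and $s$ at random. The guarantee of [6] for (QP) requires $M\le c/\log m$ and

$$k\le c\,m/(\|A\|^2\log m).\tag{3}$$

The underlying estimates were refined and extended in [7, 8, 9, 10]. For uniform supports they all need $k\|A\|^2=O(m)$, which can be as restrictive in order as (1). For Gaussian matrices, the sharp threshold of order $n/(2\log m)$ is known [11, 12].

Below we evaluate the left side of (2), up to a vanishing error, for a deterministic incoherent dictionary with no assumption on $\|A\|$ (Theorem 2). This gives matching conditions for success and failure. The assumptions, stated in (5), are $k=o(m)$, $M\log m\to0$, and a third condition implied either by (3) or by $kM^2\log m=O(1)$. We then obtain the optimal replacements for (1), for most supports, in terms of the coherence (Theorem 3). Finally we show that recovery need not be monotone in $k$ (Theorem 4). Unlike those of [6], our statements are asymptotic.

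The main step is to replace the random inverse in (2) by a deterministic resolvent (Theorem 1), in a regime where $A_S^TA_S$ may be far from the identity.

## 2 The model and the criterion

The support $S$ is uniform among the $k$-subsets of $\{1,\dots,m\}$. The signs are independent and uniform. The noise is $e=\sigma e_0$, where $\sigma\ge0$ and $e_0$ is an independent standard Gaussian vector. The non-zero amplitudes $|x_{o,j}|$ are arbitrary. All quantities may depend on $m\to\infty$. Unmarked norms are Euclidean or spectral.

Put $p=k/m$, $\ell=\log m$, and

$$H=A^TA-I,\qquad T=H(I+pH)^{-1},\qquad \kappa=\max_j|T_{jj}|.$$

Let $t_j$ be the $j$th column of $T$. Define

$$v_j=p\|t_j\|^2+\sigma^2/h^2,\qquad \omega=\max_{1\le r\le m}\sqrt{2v_{(r)}\log r},\tag{4}$$

where $v_{(1)}\ge\dots\ge v_{(m)}$ are the $v_j$ in decreasing order. Our assumptions are

$$p\to0,\qquad M\ell\to0,\qquad \kappa\ell=O(1).\tag{5}$$

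Since $H\succeq-I$ has zero diagonal and $H-T=pH^2(I+pH)^{-1}$, we have

$$\kappa\le\frac{p}{1-p}\max_j(H^2)_{jj}\le\frac{k}{1-p}\min\Big(M^2,\frac{\|A\|^2}{m}\Big).\tag{6}$$

We use four standard inequalities, in which $c,C>0$ are absolute constants and $u>0$.

**(I1)** (Matrix Chernoff bound [13], before optimization in $\tau$.) Let $X_i\succeq0$ be independent matrices of order $d$, with $\|X_i\|\le L$ and $\|\sum\mathbb EX_i\|\le\nu$. For any $\tau>0$, one has $\|\sum X_i\|\le(\nu\exp\tau+Lu)/\tau$, except with probability $d\exp(-u)$.

**(I2)** (Talagrand's inequality [14].) Let $V=\sum X_i$ be a sum of independent centered vectors, with $\|X_i\|\le L$ and $\mathbb E(y^TV)^2\le\nu$ for all unit $y$. Then $\|V\|\le2\mathbb E\|V\|+C(\sqrt{\nu u}+Lu)$, except with probability $\exp(-u)$.

**(I3)** A linear combination $\xi$ of independent uniform signs and standard Gaussians satisfies $\mathbb P(\xi>u)\le\exp(-u^2/(2\operatorname{Var}\xi))$.

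**(I4)** A convex 1-Lipschitz function $X$ of such variables satisfies $\mathbb P(|X-\mathbb EX|>u)\le C\exp(-cu^2)$. This follows from Gaussian concentration given the signs, and convex concentration on the cube for the conditional mean [15].

## 3 Optimality conditions for (QP)

Write $G_S=A_S^TA_S$, and suppose that it is invertible. For every $j$, in $S$ or not, define

$$g_j=(H_{ij})_{i\in S},\qquad w_j=G_S^{-1}g_j,\qquad Z_j=w_j^Ts+(a_j-A_Sw_j)^Te/h.$$

For $e=0$, the left side of (2) is $\max_{j\notin S}|Z_j|$. The next lemma puts the conditions of [1] in the form we need.

**Lemma 1:** Let $G_S$ be invertible.

1) If $\max_j|Z_j|<1$, then (QP) recovers $x_o$ whenever $\min_{j\in S}|x_{o,j}|\ge2h$. If moreover $e=0$, then $x_o$ is the unique solution of (LP), whatever its amplitudes.

2) If $\max_{j\notin S}|Z_j|>1$, then no minimum point of (QP) has the support and signs of $x_o$.

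**Proof:** By [1, Section 3], a vector $x$ with support $S$ and signs $s$ is a minimum point if and only if

$$A_S^T(b-Ax)=hs,\qquad |a_j^T(b-Ax)|\le h\quad(j\notin S).$$

It is the only one if these inequalities are strict. The equation has the single solution $x_S=x_{o,S}+G_S^{-1}(A_S^Te-hs)$ supported in $S$. Substituting, and using $G_S^{-1}=I-(G_S-I)G_S^{-1}$, we obtain

$$a_j^T(b-Ax)=hZ_j\quad(j\notin S),\qquad x_j=x_{o,j}-hs_j+hZ_j\quad(j\in S).$$

Both claims about (QP) follow. The claim about (LP) follows from (2) and [1, Theorem 4]. □

## 4 Random subdictionaries

In this section we assume (5) and fix $B>0$ with $\kappa\le B/\ell$. We do not use $m>n$, and $M$ may be any positive upper bound on the coherence.

Let $R$ be the diagonal matrix with entries $\delta_i=1_{i\in S}$. Vectors indexed by $S$ are padded with zeros when convenient. In Lemma 3 and in the proof of Theorem 1, the $\delta_i$ are *independent* with mean $p$. The most likely value of $|S|$ is then $k$, so $\mathbb P(|S|=k)\ge1/(m+1)$. Returning to a uniform $k$-subset therefore multiplies failure probabilities by at most $m+1$.

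We begin with a counting argument of the kind used for the Johnson bound in coding theory. It will take the place of a bound on $\|A\|$.

**Lemma 2:** Let $Q=\Phi^T\Phi\preceq H+2I$, and let $\phi_i$ be the columns of $\Phi$.

1) If $|J|\le2/M$, then $\|\Phi_J\|\le2$.

2) For a unit vector $y$, the set $J(y)=\{i:(\phi_i^Ty)^2>2M\}$ satisfies $|J(y)|\le2/M$ and $\sum_{i\in J(y)}(\phi_i^Ty)^2\le4$.

3) If $Q_{jj}\le\beta$, there is a set $J_j$ with $|J_j|\le2/M$ such that $\sum_{i\in J_j}Q_{ij}^2\le4\beta$ and $|Q_{ij}|\le\sqrt{2M\beta}$ for $i\notin J_j$.

**Proof:** Gershgorin's theorem gives $\|\Phi_J\|^2\le2+M|J|$ for every $J$, which proves 1). For $J=J(y)$ we get $2M|J|\le\|\Phi_J^Ty\|^2\le2+M|J|$, which proves 2). For 3), take $J_j=J(\phi_j/\|\phi_j\|)$, or the empty set if $\phi_j=0$. □

For a fixed $\alpha\in(0,1]$, and $m$ so large that $p\le\alpha/2$, write

$$H=T_\alpha+K_\alpha,\qquad T_\alpha=\alpha H(\alpha I+pH)^{-1},\qquad K_\alpha=pH^2(\alpha I+pH)^{-1}.$$

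Thus $T_1=T$, and the diagonal of $K_1$ is at most $\kappa$. Every eigenvalue $z$ of $pH$ satisfies $z\ge-\alpha/2$. Hence $\alpha+z$ is at least each of $|z|$, $\alpha/2$ and $\alpha(1+z)/2$. Also, $|\mu|\le\mu+2$ for every eigenvalue $\mu$ of $H$. It follows that

$$0\preceq K_\alpha\preceq H+2I,\qquad p\|T_\alpha\|\le\alpha,\qquad pT_\alpha^2\preceq2\alpha K_\alpha\preceq4K_1.\tag{7}$$

In particular, if $t_j^\alpha$ denotes the $j$th column of $T_\alpha$,

$$(K_\alpha)_{jj}\le\beta:=\frac{2B}{\alpha\ell},\qquad p\|t_j^\alpha\|^2\le\frac{4B}{\ell}.\tag{8}$$

The estimates below are uniform in the column indices. They may depend on $\alpha$ and $B$.

**Lemma 3:** There is a deterministic splitting $t_j^\alpha=t_j'+t_j''$ into vectors with disjoint supports such that

$$\|t_j'\|_\infty=o(1/\ell),\qquad\|t_j''\|_0\le2/M,\qquad\|t_j''\|^2=O(1/\ell).$$

With probability $1-O(m^{-4})$, for all $i$ and $j$,

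$$\|Rt_j''\|^2=o(1/\ell),\qquad t_i'^TRt_j'=p(T_\alpha^2)_{ij}+o(1/\ell),\qquad\|Rt_j^\alpha\|^2\le5B/\ell.\tag{9}$$

**Proof:** Apply Lemma 2 to $K_\alpha$, and let $t_j''$ be the part of $t_j^\alpha$ on $J_j$. Since $T_\alpha=H-K_\alpha$,

$$\|t_j'\|_\infty\le M+\sqrt{2M\beta},\qquad\|t_j''\|_\infty\le M+\beta,\qquad\|t_j''\|^2\le4M+8\beta.$$

This gives the deterministic claims.

The sum $\|Rt_j''\|^2$ has terms $O(\ell^{-2})$ and mean $O(p/\ell)$. By (I1) with $d=1$, $\tau=\log(1/p)$ and $u=6\ell$, it is $O(1/(\ell\tau))=o(1/\ell)$.

The sum $t_i'^TRt_j'$ has terms $o(\ell^{-2})$ and, by (8), variance $o(\ell^{-3})$. By (I2) with $u=6\ell$, it is within $o(1/\ell)$ of its mean $p\,t_i'^Tt_j'$. That mean differs from $p(T_\alpha^2)_{ij}$ by $O(\sqrt p/\ell)$.

The last estimate in (9) follows from the first two and (8). A union bound over $i,j$ completes the proof. □

From now on, $t_j'$ and $t_j''$ refer to the splitting for $\alpha=1$.

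**Theorem 1:** Assume (5), and let $S$ be a uniform $k$-subset. Then, in probability,

$$\lambda_{\min}(G_S)\to1,\qquad\max_j\|A_Sw_j\|\to0,\qquad\sqrt\ell\,\max_j\|w_j-Rt_j\|\to0.$$

**Proof:** Fix $\varepsilon\in(0,1/2]$. Put

$$\tau_1=\log(1/\alpha^2),\qquad\tau_2=\log\tau_1,\qquad\zeta^2=(1+54B)/\tau_2,$$

and fix $\alpha$ so small that $\tau_2>0$ and $6\zeta\le\varepsilon$.

*Step 1: the part $T_\alpha$ is small on $S$.* We follow the decoupling scheme of [16, 5, 7], but apply (I1) with large $\tau$. Let $R'$ be an independent copy of $R$.

The quantity $p\|T_\alpha R'\|^2$ is the norm of $\sum_j\delta_j'\,p\,t_j^\alpha(t_j^\alpha)^T$. The terms of this sum have norm at most $4B/\ell$, and its mean has norm at most $\alpha^2$. So (I1), with $\tau=\tau_1$ and $u=6\ell$, gives

$$p\|T_\alpha R'\|^2\le(1+24B)/\tau_1\le\zeta^2\tag{10}$$

except with probability $m^{-5}$.

Condition on an $R'$ that satisfies (10) and the last bound in (9). Apply (I1), with $\tau=\tau_2$ and $u=6\ell$, to $\sum_j\delta_jR't_j^\alpha(t_j^\alpha)^TR'$. Its terms have norm at most $5B/\ell$, and its mean has norm at most $(1+24B)/\tau_1$. Altogether, $\|RT_\alpha R'\|\le\zeta$ with probability $1-O(m^{-4})$.

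Let $F$ be the off-diagonal part of $T_\alpha$. Let $D$ be diagonal, with independent uniform entries in $\{0,1\}$. Then

$$RFR=4\,\mathbb E_D[RDT_\alpha(I-D)R].$$

For fixed $D$, the matrix in brackets has the law of $DRT_\alpha R'(I-D)$. Jensen's inequality and $\|T_\alpha\|\le1/p\le m$ yield

$$\mathbb E(\|RFR\|-4\zeta)_+\le4\,\mathbb E(\|RT_\alpha R'\|-\zeta)_+=O(m^{-3}).$$

By Markov's inequality, $\|RFR\|\le5\zeta$ with probability $1-O(m^{-3})$. The diagonal entries of $T_\alpha$ are at most $\beta\to0$ in absolute value. Using also (10) for $R$, we have with probability $1-O(m^{-3})$

$$\|RT_\alpha R\|\le\varepsilon,\qquad\sqrt p\,\|RT_\alpha\|\le\varepsilon.\tag{11}$$

We now assume (11), and (9) both for this $\alpha$ and for $\alpha=1$.

*Step 2: the part $K_\alpha$ is positive.* Write $K_\alpha=\Phi^T\Phi$. By (11),

$$G_S\succeq(1-\varepsilon)I+\Phi_S^T\Phi_S.$$

Therefore $1-\varepsilon\le\lambda_{\min}(G_S)\le1$, and

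$$\|G_S^{-1}\|\le2,\qquad\|G_S^{-1/2}\Phi_S^T\|\le1.\tag{12}$$

Since $g_j=Rt_j^\alpha+\Phi_S^T\phi_j$, we obtain

$$\|A_Sw_j\|=\|G_S^{-1/2}g_j\|\le\sqrt{10B/\ell}+\sqrt\beta\to0.$$

*Step 3: the resolvent identity.* Put $\Xi=R-pI$. The $j$th column of $H$ is $(I+pH)t_j$. Hence

$$G_S(Rt_j-w_j)=RH\Xi t_j=RT_\alpha\Xi t_j+\Phi_S^T\Phi\Xi t_j.\tag{13}$$

By (8), (9) and (11),

$$\|RT_\alpha\Xi t_j\|\le\varepsilon(\|Rt_j\|+\sqrt p\,\|t_j\|)\le5\varepsilon\sqrt{B/\ell}.$$

We claim that $\|\Phi\Xi t_j\|=o(\ell^{-1/2})$ for all $j$, outside a further event of probability $m^{-5}$. Since $t_j''$ has at most $2/M$ non-zero entries, part 1) of Lemma 2 gives

$$\|\Phi\Xi t_j''\|\le2(\|Rt_j''\|+p\|t_j''\|)=o(\ell^{-1/2}).$$

The remaining part is $V=\sum_i(\delta_i-p)\,t_j'(i)\,\phi_i$. Its terms have norm at most $\|t_j'\|_\infty\sqrt\beta=o(\ell^{-3/2})$, and $\mathbb E\|V\|^2\le\beta p\|t_j\|^2=O(\ell^{-2})$. For unit $y$, we sum separately outside and inside $J(y)$ to get

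$$\mathbb E(y^TV)^2\le2Mp\|t_j\|^2+4p\|t_j'\|_\infty^2=o(\ell^{-2}).$$

Now (I2) with $u=6\ell$ gives $\|V\|=o(\ell^{-1/2})$, and the claim follows.

Finally, (12) and (13) give

$$\max_j\|w_j-Rt_j\|\le10\varepsilon\sqrt{B/\ell}+o(\ell^{-1/2}).$$

For a uniform $k$-subset, all these bounds hold with probability $1-O(m^{-2})$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## 5 Separability condition

We can now evaluate the quantities in Lemma 1. This is our main result.

**Theorem 2:** In the model of Section 2, assume (5) and $\sigma^2\ell/h^2=O(1)$. Then $G_S$ is invertible with probability tending to one and, in probability,

$$\max_{j\notin S}|Z_j|-\omega\to0,\qquad\max_j|Z_j|-\omega\to0.$$

**Proof:** Number the columns so that $v_1\ge\dots\ge v_m$. By (8), $v_1=O(1/\ell)$, so $\omega=O(1)$. There is a set of supports, of probability tending to one, on which Theorem 1 and (9) hold with deterministic $o(\cdot)$ terms. We condition on such a support and put

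$$Y_j=(Rt_j')^Ts+a_j^Te/h.$$

Then

$$\operatorname{Var}(Z_j-Y_j)=\|w_j-Rt_j'\|^2+\sigma^2\|A_Sw_j\|^2/h^2=o(1/\ell).$$

By (I3), $\max_j|Z_j-Y_j|\to0$ in probability, so it suffices to treat the $Y_j$. By (9), and since $M\to0$,

$$\hat v_j:=\operatorname{Var}Y_j=v_j+o(1/\ell),\qquad\operatorname{Cov}(Y_i,Y_j)=p(T^2)_{ij}+o(1/\ell)\quad(i\ne j).\tag{14}$$

*Upper bound.* Fix $\eta>0$. By (I3),

$$\mathbb P\big(Y_j^2>2\hat v_j(\log j+\eta\ell)\big)\le2j^{-1}m^{-\eta}.$$

The sum over $j$ tends to zero. Hence $\max_jY_j^2\le\omega^2+O(\eta)+o(1)$ with probability tending to one.

*Lower bound.* It suffices to consider subsequences on which $\omega$ is bounded away from zero. Let $r$ attain the maximum in (4). Then $v_r$ is of exact order $1/\ell$. Passing to a further subsequence, we may assume that $(\log r)/\ell\to\rho>0$.

By (7), Lemma 2 applies to $Q=pT^2/2$, whose diagonal is at most $B/\ell$. Outside $J_j$, the entries of its $j$th column are at most $\sqrt{2MB/\ell}$ in absolute value. Inside $J_j$, at most $4B\ell^3$ of them exceed $\ell^{-2}$. Join $i$ and $j$ when

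$$|Q_{ij}|>\max\big(\ell^{-2},\sqrt{2MB/\ell}\big).$$

The right side is $o(1/\ell)$, and the resulting graph has degrees $O(\ell^3)$. It therefore has an independent set $U\subset\{1,\dots,r\}$ of size $m^{\rho+o(1)}$, chosen without reference to $S$. Since $\mathbb E|U\cap S|=p|U|$, we may also assume that $U'=U\setminus S$ contains at least half of $U$.

For $j\in U'$, put $\xi_j=Y_j/\sqrt{\hat v_j}$. These variables have variance one and, by (14), correlations $o(1)$. The coefficient of each sign in $\xi_j$ is $o(\ell^{-1/2})$. Since $\log\cosh z\sim z^2/2$ as $z\to0$, for every real $\theta$ we have

$$\ell^{-1}\log\mathbb E\exp(\theta\sqrt\ell\,\xi_j)\to\theta^2/2$$

uniformly. Fix $0<y<\rho$. The Gärtner–Ellis theorem [17, Section 2.3], applied along any sequence of indices $j$, turns this limit into

$$\mathbb P(\xi_j>\sqrt{2y\ell})=m^{-y+o(1)}.$$

For $i\ne j$, (I3) applied to $\xi_i+\xi_j$ shows that both variables exceed $\sqrt{2y\ell}$ with probability at most $m^{-2y+o(1)}$. If $W$ counts the exceedances in $U'$, it follows that

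$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge m^{-o(1)}.$$

We raise this probability by concentration, a device used by Frieze [18]. The variable $X=\max_{j\in U'}\xi_j$ is a convex 1-Lipschitz function of $(s,e_0)$. By (I4),

$$\mathbb P(|X-\mathbb EX|>\eta\sqrt\ell)\le Cm^{-c\eta^2}.$$

For large $m$ this is less than $\mathbb P(W>0)$, which forces $\mathbb EX\ge(\sqrt{2y}-\eta)\sqrt\ell$. Thus $X\ge(\sqrt{2y}-2\eta)\sqrt\ell$ with probability tending to one.

Let $y\uparrow\rho$ and $\eta\downarrow0$. Since $\hat v_j\ge(1-o(1))v_r$ on $U'$, we obtain $\max_{j\notin S}Y_j\ge\omega-o(1)$ in probability. Together with the upper bound, this proves both limits. □

Lemma 1 and Theorem 2 give the following criterion.

**Corollary:** Under the assumptions of Theorem 2, the following hold with probability tending to one.

1) If $\limsup\omega<1$, then (QP) recovers $x_o$ for all amplitudes at least $2h$. When $\sigma=0$, $x_o$ is also the unique solution of (LP).

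2) If $\liminf\omega>1$, then (QP) does not recover $x_o$, whatever the amplitudes.

When $\sigma=0$, both statements hold simultaneously for all $h>0$. □

## 6 Sparsity condition

We now return to the setting of (1), with no noise and no information on $A$ beyond its size and coherence. Call $x_o$ *recoverable* if it is the unique solution of (LP) and is recovered by (QP) for every $0<h\le\frac12\min_{j\in S}|x_{o,j}|$. The next theorem does not assume $M\log m\to0$.

**Theorem 3:** Let $e=0$, $M\to0$ and $k/m\to0$, and fix $\varepsilon\in(0,1)$.

1) If $k\le(1-\varepsilon)/M$, then on a fraction $1-o(1)$ of the supports of size $k$, every $x_o$ is recoverable.

2) If $k\le(1-\varepsilon)/(2M^2\log m)$, then for a fraction $1-o(1)$ of the pairs $(S,s)$, every $x_o$ with that support and those signs is recoverable.

In neither statement can $1-\varepsilon$ be replaced by $1+\varepsilon$.

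**Proof:** Put $m'=\min(m,\lceil M^{-4}\rceil)$. Draw $S$ by first choosing $m'$ columns uniformly, and then $k$ of those. In both cases $k\le M^{-2}$, and

$$k/m'\to0,\qquad M\log m'\to0,\qquad kM^2\log m'=O(1).$$

By (6), every choice of the $m'$ columns satisfies (5). Applying Theorem 1 to the worst choice shows that $\lambda_{\min}(G_S)\to1$ in probability. Hence, with probability tending to one,

$$\max_{1\le j\le m}\|w_j\|\le(1+o(1))M\sqrt k.$$

In case 1), the Cauchy–Schwarz inequality gives $|Z_j|\le(1+o(1))kM<1$ for all $j$ and all signs. In case 2), (I3) bounds the probability that some $|Z_j|\ge1$ by $2m\exp(-(1-o(1))/(2kM^2))$, which tends to zero. Lemma 1 proves both claims.

For sharpness, take a Paley conference matrix of order $m=q+1$, where $q\equiv1\pmod4$ is prime, and divide it by $\sqrt{m-1}$. The result is a symmetric $H$ with zero diagonal, off-diagonal entries $\pm M=\pm(m-1)^{-1/2}$, and $H^2=I$. Both $I+H$ and $I-H$ are Gram matrices of dictionaries with $n=m/2$. For $p\to0$ they have $\kappa\sim v_j\sim kM^2$.

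If $k\sim(1+\varepsilon)/(2M^2\log m)$, then (5) holds and $\omega^2\to1+\varepsilon$. By the Corollary, (QP) fails with probability tending to one.

If $k\sim(1+\varepsilon)/M$, Theorem 1 for $H$ and $-H$ gives $\|G_S-I\|\to0$ in probability. For $j\notin S$ we then have

$$\|w_j\|_1\ge\|g_j\|_1-\sqrt k\,\|w_j-g_j\|=(1-o(1))kM>1.$$

By Lemma 1, (QP) fails when $s$ is the sign pattern of $w_j$. □

## 7 Special case of homogeneous dictionaries

Suppose that each spectral projector of $A^TA$ has a constant diagonal. This holds for unit-norm tight frames and for orbits of finite orthogonal groups. If $\mu_1,\dots,\mu_m$ are the eigenvalues of $H$, then for $\sigma=0$

$$\kappa=\frac1m\sum_i\frac{p\mu_i^2}{1+p\mu_i},\qquad\omega^2=\frac{2\ell}{m}\sum_i\frac{p\mu_i^2}{(1+p\mu_i)^2}.\tag{15}$$

The contribution of a large eigenvalue to $\omega^2$ decreases once $p>1/\mu_i$. This has the following consequence.

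**Theorem 4:** There is an explicit sequence of dictionaries, with $m\sim n^{3/2}$, for which noiseless (QP) behaves as follows. Put $k_0=\frac14n^{3/4}\log m$ and fix $\theta>0$. Success and failure are meant as in the Corollary.

1) For $k\sim\theta k_0$, recovery succeeds if $\theta<3-2\sqrt2$, fails if $3-2\sqrt2<\theta<3+2\sqrt2$, and succeeds if $\theta>3+2\sqrt2$.

2) For $k\sim\theta n/(2\log m)$, recovery succeeds if $\theta<1$ and fails if $\theta>1$.

**Proof:** We use a centered and weighted form of DeVore's construction [19]. Let $q$ be a large prime. Let $z_y$, $y\in\mathbb F_q$, be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{q-1}$. Give $N=\lfloor\sqrt q\rfloor$ points $u\in\mathbb F_q$ the weight $c_u=4/(N\ell)$, and the others the weight $c_u=(1-4/\ell)/(q-N)$. For each polynomial $f$ of degree at most two, take the unit column

$$a_f=(\sqrt{c_u}\,z_{f(u)})_{u\in\mathbb F_q}.$$

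Thus $n=q(q-1)$ and $m=q^3$. Two such polynomials agree in at most two points, so $M=O(q^{-1/2})$ and $M\ell\to0$.

The values of a random $f$ at two distinct points are independent and uniform. Therefore $AA^T$ is block diagonal, with blocks $\Lambda_uI$, where $\Lambda_u=c_um/(q-1)\to\infty$. It follows that $A^TA=\sum_u\Lambda_uP_u$, where the $P_u$ are mutually orthogonal projectors with constant diagonal $(q-1)/m$. So (15) applies.

Let $k=O(n/\ell)$ and $\theta_u=p\Lambda_u$. The kernel of $A$ contributes $O(p)=o(1/\ell)$ to both $\kappa$ and $\omega^2/(2\ell)$. Up to factors $1+o(1)$, block $u$ contributes respectively

$$c_u\frac{\theta_u}{1+\theta_u}\qquad\text{and}\qquad c_u\frac{\theta_u}{(1+\theta_u)^2}.$$

The first $N$ blocks have total weight $4/\ell$ and $\theta_u\sim k/k_0$. The others have $\theta_u\sim k/n$. Hence (5) holds, and

$$\omega^2=\frac{8k/k_0}{(1+k/k_0)^2}+\frac{2k\ell}{n}+o(1).$$

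The roots of $8\theta=(1+\theta)^2$ are $3\pm2\sqrt2$, and $k_0=o(n/\ell)$. The Corollary gives both claims. □

**Remark:** For these dictionaries, (1) stops at order $n^{1/4}\log n$ and (3) at order $n^{3/4}$. Theorem 4 establishes recovery at order $n/\log n$. No sufficient condition of the form $k\le k_{\max}(A)$ could do so, because (QP) fails at smaller values of $k$.

## 8 Conclusions

Under (5), for random supports and signs, the left side of Fuchs' separability condition is asymptotically the explicit number $\omega$ of (4). Success and failure of (QP) can thus be read from one resolvent of the Gram matrix. The same holds with Gaussian noise of level $O(h/\sqrt{\log m})$, and no bound on the spectral norm is needed.

When $M\to0$ and $k=o(m)$, the noiseless range $1/(2M)$ of (1) becomes asymptotically $1/M$ after discarding a vanishing fraction of the supports. It becomes $1/(2M^2\log m)$ after also discarding a vanishing fraction of the signs.

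The proofs give only slow rates of convergence. The criterion does not decide the case $\omega\to1$, and it is not claimed when $\kappa\log m\to\infty$. The negative statements concern sign recovery by (QP) only: (LP) may still succeed when (2) fails.
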